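\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\bfseries When Is a Perfect Ranking Significant?\\ Sharp Thresholds for the Hodge Projection Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The SigRank test declares pairwise comparisons rankable when their Hodge projection is large relative to random directions. We ask whether it recognizes a true ranking. With $n$ objects and one binary comparison on each of $m$ pairs, data without a single upset can have a $p$-value tending to one. The number of comparisons that makes every such data set significant at level $\alpha<1/2$ is
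$n^{3/2}/\sqrt2+(z_\alpha/2-1/3)n+o(n)$, where $z_\alpha$ is the upper normal quantile. The corresponding threshold for the algebraic connectivity of the comparison graph is $3$. To first order, neither threshold moves when outcomes are reversed independently at any fixed rate below one half. In finite samples, the test is unbiased against Bradley--Terry alternatives if and only if every block of the graph is complete, and it is then unbiased against all strongly stochastically transitive alternatives. Typical rankings behave much better than the worst ones. For independent random scores and any monotone link, the $p$-value is exponentially small in $m-n+1$ with high probability, uniformly over connected graphs.
\end{abstract}
\noindent\emph{Keywords: Pairwise ranking, Randomization test, Unbiasedness, Algebraic connectivity}

\section{Introduction}

Sports leagues, preference surveys and evaluations of language models record which of two objects won a comparison, often for only a small fraction of the pairs. Before fitting a ranking to such records, one would like evidence that there is a ranking to fit. The SigRank test of \citet{LL} supplies this evidence without a response model. It projects the outcomes onto score differences, as in HodgeRank \citep{Jiang}, and compares the projected energy with its law under independent fair directions. The test is valid on every comparison graph. We ask the converse question: \emph{when does it recognize a true ranking?} The cleanest case is a \emph{perfect ranking}, in which one strict order of the objects agrees with every observed outcome.

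Two families treated by \citet{LL} suggest that this case should be easy. On a complete graph, and on their bouquet of triangles, every perfect ranking attains the smallest possible $p$-value. These graphs turn out to be exceptional. Section~\ref{sec:examples} gives $20{,}000$ comparisons of $1{,}000$ objects in which there is no upset, the fitted scores recover the order exactly, and the $p$-value exceeds $0.93$.

The available power guarantee for general graphs is Theorem~3.2 of \citet{LL}. It assumes that $m/n\to\infty$ and that the mean outcome is exactly a score difference with energy of order $m$. The second assumption generally fails for perfect rankings, for noisy versions of them, and for the Bradley--Terry (BT) model \citep{BT}. For binary data, the same statistic and null underlie the SpringRank ground-state test of \citet{DLM}, so our results apply to that test too.

More is known for complete graphs, where SigRank is equivalent to the circular-triad test of \citet{KS}. \citet{BF} study the null distribution for round-robin scores, \citet{KSY} find the detection threshold for a planted ranking, and \citet{CB} obtain limit laws for triad counts in inhomogeneous tournaments. Lack-of-fit tests \citep{SD} take score differences as the null hypothesis and so address a different question. To our knowledge, the behavior of the projection test on ranked data over arbitrary graphs has not been determined.

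Several of our tools have earlier sources. Counting edges by their length in a linear order, with powers of a cycle as the extremal graphs, is the method of \citet{HMSSY} for feedback arc sets of Eulerian digraphs. Summing a spectral cut bound along an order follows \citet{JM}. Exchanging two players is a classical device in the study of row-sum rankings \citep{BH}. The subgraph selection in Section~\ref{sec:robust} is a standard way to extract an expanding subgraph; see \citet{SS}.

Our main contribution is a sharp answer to the question above. We find the least projection energy of a perfect ranking and derive from it two thresholds, one in the number of comparisons and one in algebraic connectivity. We characterize the graphs on which the test is unbiased. We also prove that, for random scores, the test is consistent on all graphs with $m-n\to\infty$. Thus the worst ranking needs about $n^{3/2}/\sqrt2$ comparisons, while a typical one needs barely more than a spanning tree.

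Section~\ref{sec:sigrank} gives the finite-sample results and examples. Section~\ref{sec:theory} treats consistency, thresholds and robustness. Section~\ref{sec:discussion} discusses what remains open. All proofs are in Supplementary Sections~\ref{S1}--\ref{S4}, which follow the discussion.

\section{SigRank on ranked data}\label{sec:sigrank}

Throughout, each observed pair is compared once, the outcome is a win or a loss, and all weights equal one unless stated otherwise.

\subsection{Hodge projection and the SigRank statistic}

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices and $m$ edges. Put $y_{ij}=-y_{ji}=1$ if $i$ beats $j$, and view $y$ as a vector in $\mathbb R^E$ through a reference orientation. Let $B$ be the incidence matrix, so that $(B\theta)_{ij}=\theta_i-\theta_j$. The algebraic connectivity $\lambda_2$ is the smallest positive eigenvalue of $L=B^\top B$. Let $\Pi=BL^\dagger B^\top$ be the projection onto gradient flows. The SigRank statistic and its exact $p$-value are
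\[
 T_G(y)=\frac{Q(y)}m,\qquad Q(y)=\norm{\Pi y}^2,\qquad
 p(y)=\Prob\{Q(s)\ge Q(y)\},
\]
where $s$ has independent fair signs. The diagonal entry $R_e=\Pi_{ee}$ is the effective resistance of the edge $e$. Under the null,
\begin{equation}\label{eq:null}
 \E Q(s)=n-1,\qquad
 \sigma^2:=\operatorname{Var}Q(s)=2\sum_eR_e(1-R_e)\le2(n-1),
\end{equation}
and for $x\ge1$,
\begin{equation}\label{eq:tail}
 \Prob\{Q(s)\ge x(n-1)\}\le\exp\Bigl\{-\frac{n-1}2(x-1-\log x)\Bigr\}.
\end{equation}

\subsection{The energy of a perfect ranking}

Define
\[
 q_n(d)=2d(d+1)\Bigl(1-\frac{2d+1}{3n}\Bigr).
\]
For an integer $1\le w<n/2$, the \emph{ring} $C_n^w$ has vertices $1,\dots,n$ and joins the pairs at cyclic distance at most $w$. Its \emph{natural ranking} lets $i$ beat $j$ whenever $i<j$.

\begin{theorem}[Minimum projection energy]\label{thm:energy}
Every perfect ranking $y$ on $G$ satisfies
\[
 Q(y)\ge q_n(m/n)\qquad\text{and}\qquad Q(y)\ge\lambda_2\,\frac{n^2-1}{3n}.
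\]
The first bound is attained whenever $n$ divides $m$, by the natural ranking on $C_n^{m/n}$. For that ranking, the least-squares scores decrease linearly with rank. The second bound is attained by the complete graph.
\end{theorem}

For $1\ll m/n\ll n$, the least energy is therefore about $2(m/n)^2$. It must compete with the null mean $n-1$, which does not depend on $m$. On the ring, the results between neighbors form a large circulation that the projection discards. Only the few comparisons between the top and the bottom of the order break this circulation.

\subsection{Exact unbiasedness}

Suppose now that the outcomes are independent with $\E y_{ij}=\mu_{ij}$, where $\mu$ is an antisymmetric matrix on $V\times V$. Call $\mu$ \emph{strongly stochastically transitive} (SST) for an order if $\mu_{il}\ge\mu_{jl}$ for all $l$ whenever $i$ is ranked above $j$. Examples are the BT model $\mu_{ij}=\tanh\{(\theta_i-\theta_j)/2\}$, the Thurstone model, and perfect rankings with or without independent reversals at a common rate below one half. The test is \emph{unbiased} against $\mu$ if
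\[
 \Prob_\mu\{p(y)\le\alpha\}\ge\Prob_0\{p(y)\le\alpha\}\qquad\text{for all }\alpha\in(0,1).
\]
A \emph{block} of $G$ is a bridge or a maximal $2$-connected subgraph.

\begin{theorem}[Characterization of unbiasedness]\label{thm:unbiased}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every block of $G$ is a complete graph.
\item SigRank is unbiased against every SST alternative.
\item SigRank is unbiased against every BT alternative.
\item $T_G$ takes the same value on all perfect rankings.
\end{enumerate}
Under (i), if $\mu$ and $\mu'$ are SST for the same order and $\mu'_{ij}\ge\mu_{ij}$ whenever $i$ is above $j$, then the power at $\mu'$ is at least the power at $\mu$. If (i) fails, then (iii) fails for every choice of positive edge weights.
\end{theorem}

Complete graphs and bouquets of triangles both satisfy (i). In particular, the circular-triad test is unbiased against every SST alternative, and its power increases with the signal. On every graph that violates (i), there are a level and a BT model under which rejection is less likely than under fair coins.

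\subsection{Illustrative examples}\label{sec:examples}

Both examples have $n=1000$, so the null mean of $Q$ is $999$.

\begin{example}[A significant design]
Choose four anchors and compare each of the other $996$ objects with all four. This uses $3{,}984$ comparisons, and $\lambda_2=4$. By Theorem~\ref{thm:energy}, every perfect ranking has $Q(y)>1333$. Inequality \eqref{eq:tail} then gives $p(y)<2\times10^{-10}$, wherever the anchors lie in the order.
\end{example}

\begin{example}[An insignificant design]\label{ex:ring}
Take the natural ranking on $C_{1000}^{20}$, which uses $20{,}000$ comparisons. The fitted scores put all objects in the correct order and agree in sign with every outcome. Yet $Q(y)=q_{1000}(20)=828.52$, which is $170.48$ below the null mean. Cantelli's inequality and \eqref{eq:null} give
\[
 p(y)\ge\frac{170.48^2}{170.48^2+1998}>0.93.
\]
\end{example}

\section{Statistical properties}\label{sec:theory}

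We first study typical rankings, then the worst ones, and finally the effect of errors and of discarding comparisons.

\subsection{Consistency}

Let the scores $\theta_v$ be independent with a common nondegenerate law $\nu$. Given the scores, let the outcomes be independent with
\begin{equation}\label{eq:link}
 \E(y_{uv}\mid\theta)=\psi(\theta_u-\theta_v),
\end{equation}
where $\psi:\mathbb R\to[-1,1]$ is odd, nondecreasing, and positive on $(0,\infty)$. This covers the BT and Thurstone links. Taking $\psi=\operatorname{sign}$ and $\nu$ continuous gives a uniformly random perfect ranking. Write
\[
 k=m-n+1,\qquad g(t)=\int\psi(t-a)\,\nu(da),\qquad \zeta=\int g^2\,d\nu .
\]

\begin{theorem}[Power for random scores]\label{thm:random}
Under \eqref{eq:link}, $\E\,T_G(y)=1-(1-2\zeta)k/m$ on every connected simple graph. There are constants $c,C>0$, depending only on $\psi$ and $\nu$, such that whenever $k\ge1$,
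\[
 \Prob\{p(y)>e^{-ck}\}\le Ck^{-1/3}.
\]
\end{theorem}

The test is thus consistent whenever $m-n\to\infty$, with no condition on degrees, resistances or expansion. For random scores, this replaces the condition $m/n\to\infty$ of \citet{LL} and allows a nonlinear link. The order of the exponent cannot be improved uniformly over graphs. On a bouquet of $k$ triangles with any number of pendant edges, every outcome has $p(y)\ge(3/4)^k$.

For a uniformly random perfect ranking, $\zeta=1/3$. On the graph of Example~\ref{ex:ring}, the mean of $T_G$ is then $0.683$, whereas the natural ranking gives $0.041$. The failure in that example comes from the dependence between the design and the order.

\subsection{Asymptotics}

Let $M_\alpha(n)$ be the least $M$ such that $p(y)\le\alpha$ for every perfect ranking on every connected simple graph with $n$ vertices and at least $M$ edges. Let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

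\begin{theorem}[Threshold in the number of comparisons]\label{thm:edges}
For fixed $0<\alpha<1/2$,
\[
 M_\alpha(n)=\frac{n^{3/2}}{\sqrt2}+\Bigl(\frac{z_\alpha}2-\frac13\Bigr)n+o(n).
\]
\end{theorem}

The level enters only through the second term, which is about $0.49n$ at $\alpha=0.05$. A well-connected design needs far fewer comparisons.

\begin{theorem}[Threshold in algebraic connectivity]\label{thm:gap}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $x=\lambda_2/3>1$, then every perfect ranking satisfies
$p(y)\le\exp\{-(n-1)(x-1-\log x)/2\}$.
\item For each $0<\lambda<3$, there are graphs with $n\to\infty$ and $\lambda_2\to\lambda$, and perfect rankings on them, for which $Q(y)/n\to\lambda/3$ and $p(y)\to1$.
\end{enumerate}
\end{theorem}

The condition $\lambda_2>3$ can be checked before any outcome is seen. The graphs in part (ii) have large minimum degree and a spectral gap bounded away from zero, so these two properties together do not suffice. The negative statements in both theorems carry over to BT data, since a sufficiently steep BT model produces a given perfect ranking with probability close to one.

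\subsection{Robustness}\label{sec:robust}

Fix $0\le\varepsilon<1/2$. Let $\tilde y$ be obtained from a perfect ranking by reversing each outcome independently with probability $\varepsilon$.

\begin{corollary}[Independent sign errors]\label{cor:noise}
Let $n\to\infty$ and put $x_n=(m-n^{3/2}/\sqrt2)/n$.
\begin{enumerate}[label=(\roman*)]
\item If $x_n\to\infty$ or $\liminf\lambda_2>3$, then $p(\tilde y)\to0$ in probability, for any graphs and rankings.
\item If $m\ge n$ and $x_n\to-\infty$, there are graphs and rankings for which $p(\tilde y)\to1$ in probability. The same holds for the examples in Theorem~\ref{thm:gap}(ii).
\end{enumerate}
\end{corollary}

Errors shrink the distance between $Q$ and its null mean but, in expectation, keep its sign. This is why the thresholds do not depend on $\varepsilon$.

When the design cannot be chosen, it can help to ignore part of it. A subgraph selected from $G$ alone keeps the test exactly valid.

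\begin{proposition}[Discarding comparisons]\label{prop:prune}
For each $\delta>0$ there is $c>0$ with the following property for all large $n$. If $m\ge(1+\delta)n\log_2n$, then $G$ has a connected induced subgraph on which SigRank gives a $p$-value at most $n^{-c}$ for every perfect ranking.
\end{proposition}

\section{Discussion}\label{sec:discussion}

A large SigRank $p$-value can accompany data that agree perfectly with a ranking. This is unlikely when the design is unrelated to the scores and has many cycles. For large $n$ it is impossible when $\lambda_2$ stays above $3$. The examples that defeat the test compare mostly objects of similar rank, which is a common way to schedule comparisons. It is therefore useful to report $\lambda_2$ and the number of upsets of the fitted order together with a non-rejection.

Our results concern one binary outcome per pair and do not cover unequal magnitudes. Proposition~\ref{prop:prune} is an existence statement, and we do not know whether its logarithm is necessary. In particular, it is open whether every graph of sufficiently large constant average degree has weights under which all perfect rankings are significant.

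\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary material\end{center}

We use standard facts about electrical networks \citep{LP}. Effective resistance is a metric, it does not increase when edges are added, and it equals $2/r$ between two vertices of the complete graph $K_r$. The potential of a unit current is largest at its source.

\section{The null law and the minimum energy}\label{S1}

\subsection{The null law}

Put $K=\Pi-\diag(R_e)$. Since $\Pi$ is a projection of rank $n-1$,
\[
 Q(s)=n-1+s^\top Ks,\qquad \sum_fK_{ef}^2=R_e(1-R_e),\qquad \norm K_{\rm op}\le1 .
\]
This gives \eqref{eq:null}. If $\xi$ is a standard Gaussian vector and $0\le t<1/2$, then $\cosh u\le e^{u^2/2}$ gives
\[
 \E e^{tQ(s)}=\E e^{\sqrt{2t}\ip{\Pi\xi}{s}}\le\E e^{t\norm{\Pi\xi}^2}=(1-2t)^{-(n-1)/2}.
\]
Markov's inequality with $2t=1-1/x$ proves \eqref{eq:tail}.

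We also use the central limit theorem for quadratic forms \citep{deJong}, as stated in Theorem~3.3 of \citet{LL}. It says that $s^\top Ks/\sigma\Rightarrow N(0,1)$ if $\max_e\sum_fK_{ef}^2$ and $\norm K_{\rm op}^2$ are both $o(\sigma^2)$. Here both are at most one, so it applies whenever $\sigma\to\infty$.

\subsection{Proof of Theorem~\ref{thm:energy}}

Label the vertices by rank, so that $y_{ij}=1$ for $i<j$. For an edge $e=ij$, let $\ell_e=|i-j|$. Take $\theta_i=-2i/n$ and $\rho=y-B\theta$. Expanding $\norm{B\theta+\Pi\rho}^2$ gives
\begin{equation}\label{eq:identity}
 Q(y)=\sum_{e\in E}\frac{4\ell_e(n-\ell_e)}{n^2}+\norm{\Pi\rho}^2 .
\end{equation}
By antisymmetry, with vertices read modulo $n$,
\begin{equation}\label{eq:rho}
 \rho_{i,i+j}=1-\frac{2j}n\qquad\text{for every edge }\{i,i+j\},\quad 1\le j<n .
\end{equation}

\emph{The first bound.} The summand in \eqref{eq:identity} is an increasing function of the cyclic distance $\min(\ell_e,n-\ell_e)$. There are $n$ pairs at each cyclic distance $j<n/2$. Let $\tilde q(m/n)$ be the sum of the $m$ smallest summands among all pairs. For integers $0\le w<n/2$,
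\[
 \tilde q(w)=\sum_{j=1}^w\frac{4j(n-j)}n=q_n(w).
\]
The sum over all pairs is
\begin{equation}\label{eq:allpairs}
 \frac4{n^2}\sum_{\ell=1}^{n-1}\ell(n-\ell)^2=\frac{n^2-1}3=q_n\Bigl(\frac{n-1}2\Bigr),
\end{equation}
and $\tilde q$ is linear between these points. On $[0,(n-1)/2]$ we have $q_n''(d)=4-(8d+4)/n\in[0,4]$ and $q_n'(0)>0$. Thus $q_n$ is increasing there, and
\begin{equation}\label{eq:interp}
 q_n\le\tilde q\le q_n+\tfrac12 .
\end{equation}
Now \eqref{eq:identity} gives $Q(y)\ge q_n(m/n)$.

On $C_n^w$, formula \eqref{eq:rho} shows that $\rho$ is divergence-free, so $\Pi\rho=0$. Hence $Q(y)=q_n(w)$, and $\theta$ is the least-squares score up to a constant.

\emph{The second bound.} Place the vertices on a circle in rank order. A pair of gaps cuts the circle into two arcs, and the arc that avoids $n$ is an interval $S\subseteq\{1,\dots,n-1\}$. Exactly $\ell_e(n-\ell_e)$ pairs of gaps separate the ends of $e$. Therefore
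\[
 \sum_e\ell_e(n-\ell_e)=\sum_S|\partial S|,
\]
where $\partial S$ is the set of edges leaving $S$. There are $n-\ell$ intervals of size $\ell$, and each satisfies $|\partial S|=\one_S^\top L\one_S\ge\lambda_2\ell(n-\ell)/n$. By \eqref{eq:identity} and \eqref{eq:allpairs}, $Q(y)\ge\lambda_2(n^2-1)/(3n)$. On the complete graph, $\lambda_2=n$ and $\rho$ is divergence-free, so equality holds. \qed

\begin{lemma}\label{lem:ring}
Let $w=\lfloor m/n\rfloor\ge1$ with $w+1<n/2$. There is a connected simple graph with $n$ vertices and $m$ edges, and a perfect ranking on it, such that
\[
 Q(y)\le q_n(m/n)+\frac n{w(w+1)}+2,\qquad \max_eR_e\le\frac4{w+1}.
\]
\end{lemma}

\begin{proof}
The arcs $i\to i+w+1$ form disjoint directed cycles. Add $m-wn$ of them to $C_n^w$, chosen to form whole cycles and at most one path, and use the natural ranking. The sum in \eqref{eq:identity} equals $\tilde q(m/n)$. By \eqref{eq:rho}, $B^\top\rho$ is zero or has the form $c(\one_a-\one_b)$ with $|c|\le1$. Hence $\norm{\Pi\rho}^2$ is at most the largest effective resistance between two vertices.

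Any $w+1$ cyclically consecutive vertices form a clique. Vertices at cyclic distance $j$ therefore have resistance at most $2\lceil j/w\rceil/(w+1)$. Taking $j\le w+1$ bounds $R_e$. Taking $j\le n/2$ gives $\norm{\Pi\rho}^2\le n/\{w(w+1)\}+1$. Finish with \eqref{eq:interp}.
\end{proof}

\section{Proof of Theorem~\ref{thm:unbiased}}\label{S2}

\emph{(i) implies monotone power and (ii).} The cycle space of $G$ is the orthogonal sum of the cycle spaces of its blocks. Hence $Q$ is the sum of the projection energies of the blocks, and these are independent. It suffices to prove stochastic monotonicity of $Q$ on a complete graph $K_r$, where
\[
 Q=\frac1r\sum_l d_l^2,\qquad d_l=\sum_{j\ne l}y_{lj}.
\]
Let $F$ be nondecreasing. The SST matrices for a fixed order form a convex set, and $\E_\mu F(Q)$ is multilinear in $\mu$. It is thus enough to show that its partial derivative in $\mu_{ij}$ is nonnegative at an SST point when $i$ is above $j$. This derivative is $\frac12\E\{F(Q^+)-F(Q^-)\}$, where $Q^\pm$ is the energy with $y_{ij}$ set to $\pm1$.

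Condition on the outcomes not involving $i$ or $j$, and on $y_{il}+y_{jl}$ for each $l\ne i,j$. This fixes $d_i+d_j$ and every other $d_l$. Put $D=\frac12\sum_{l\ne i,j}(y_{il}-y_{jl})$. Then $d_i-d_j=2(D+y_{ij})$, so
\[
 Q^\pm=\text{const}+\frac2r(D\pm1)^2 .
\]
Hence $F(Q^+)-F(Q^-)$ is an odd function of $D$ that is nonnegative for $D\ge0$. It remains to show that, conditionally, $\Prob(D=t)\ge\Prob(D=-t)$ for $t>0$.

The variable $D$ is a sum of independent signs, one for each $l$ with $y_{il}+y_{jl}=0$. The sign for $l$ has mean $(\mu_{il}-\mu_{jl})/(1-\mu_{il}\mu_{jl})\ge0$. A sign with mean $\beta\ge0$ can be generated by setting it to one with probability $\beta$ and tossing a fair coin otherwise. So $D$ is a mixture of variables $a+S$, where $a\ge0$ is an integer and $S$ is a sum of fair signs. The numbers $t-a$ and $-t-a$ have the same parity, and $|t-a|\le t+a$. Symmetry and unimodality of the binomial law give $\Prob(S=t-a)\ge\Prob(S=-t-a)$, as required.

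Since $p(y)$ is a nonincreasing function of $Q(y)$, the power is monotone. Comparing with $\mu=0$ gives (ii), and (ii) clearly implies (iii).

\medskip
For the two remaining implications we allow any positive diagonal weight matrix $W=\diag(w_e)$. The SigRank statistic is then a constant multiple of $y^\top Hy$, where $H=WB(B^\top WB)^\dagger B^\top W$.

\emph{(iii) implies (iv).} Suppose that two perfect rankings $y$ and $y'$ have $y^\top Hy<y'^\top Hy'$. Put $\alpha=p(y')$, so that $0<\alpha<p(y)$. The null rejection probability at this level is $\alpha$. Take BT scores ordered according to $y$ and let their gaps tend to infinity. The data equal $y$ with probability tending to one, so the power tends to zero. This contradicts (iii).

\emph{(iv) implies (i).} Fix an edge $e=uv$, oriented from $u$ to $v$, and let $\phi=(B^\top WB)^\dagger(\one_u-\one_v)$. Then $\phi_u>\phi_v$ and $H_{ef}=w_ew_f(B\phi)_f$. Consider an order in which $u$ and $v$ are consecutive. Exchanging them reverses only $e$, so (iv) gives
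\[
 \sum_{f\ne e}w_f(B\phi)_f\,y_f=0 .
\]
Now regard $\{u,v\}$ as a single item. Any two items can be placed consecutively and then exchanged, which reverses only the edges between them. Subtracting the two resulting identities shows that
\begin{align}
 \phi_a&=\phi_b &&\text{for each edge $ab$ disjoint from $e$},\label{eq:flat}\\
 \sum_{x\in\{u,v\},\ ax\in E}w_{ax}(\phi_a-\phi_x)&=0 &&\text{for each }a\notin\{u,v\}.\label{eq:avg}
\end{align}

Suppose that some block is not complete. It contains an induced path $a,u,v$. Being $2$-connected, it also contains a path from $a$ to $v$ that avoids $u$. Let $b$ be the last vertex before $v$ on this path, and apply the identities to $e=uv$. Equation \eqref{eq:flat} gives $\phi_a=\phi_b$. But $a$ is adjacent to $u$ and not to $v$, so \eqref{eq:avg} gives $\phi_a=\phi_u$. Since $b$ is adjacent to $v$, \eqref{eq:avg} also gives $\phi_b<\phi_u$. This is a contradiction. \qed

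\section{Proof of Theorem~\ref{thm:random}}\label{S3}

Let $P=I-\Pi$, a projection of rank $k$. Then $Q(y)=m-\norm{Py}^2$, and we must show that $\norm{Py}^2$ falls below its null mean $k$ by a constant factor. It need not concentrate, because a few vertices may lie on most of the cycles. We condition on the scores of those vertices and show that the deficit persists for all their values.

\begin{lemma}\label{lem:local}
Let $e$ be an edge at $v$, and orient all edges at $v$ away from $v$. Then $P_{ef}\le0$ for every other edge $f$ at $v$, and $\sum_{f\ni v,\,f\ne e}|P_{ef}|=P_{ee}$.
\end{lemma}

\begin{proof}
The flow $\Pi\one_e$ is the gradient of the potential of a unit current with source $v$. That potential is largest at $v$, so $P_{ef}=-\Pi_{ef}\le0$. The flow $P\one_e$ is divergence-free, so $\sum_{f\ni v}P_{ef}=0$.
\end{proof}

In the next lemma, $\theta$ and $\theta'$ are independent with law $\nu$, and the moments of a function $h$ are those of $h(\theta)$. Note that $\E g=0$.

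\begin{lemma}\label{lem:gamma}
Let $\mathcal H$ consist of $g$ and the functions $\psi(\cdot-a)$, $a\in\mathbb R$. Then
\[
 \gamma:=\inf_{h_1,h_2\in\mathcal H}\Bigl\{\Cov(h_1,h_2)+\tfrac12(\E h_1)^2+\tfrac12(\E h_2)^2\Bigr\}\in(0,1].
\]
\end{lemma}

\begin{proof}
Taking $h_1=h_2=g$ shows that $\gamma\le1$. Choose $t_1<t_2$ so that $(-\infty,t_1]$ and $[t_2,\infty)$ both have positive mass. For every $a$, we have $|\psi(\cdot-a)|\ge\psi\{(t_2-t_1)/2\}>0$ on one of these sets. By antisymmetry,
\[
 \E\{g(\theta);\,\theta>t_1\}=\E\{\psi(\theta-\theta');\,\theta>t_1\ge\theta'\}>0 .
\]
Hence $\inf_{h\in\mathcal H}\E h^2>0$.

For nondecreasing functions, the integrand in
\[
 \Cov(h_1,h_2)=\tfrac12\E\bigl[\{h_1(\theta)-h_1(\theta')\}\{h_2(\theta)-h_2(\theta')\}\bigr]
\]
is nonnegative. Suppose that $\gamma=0$. Helly's selection theorem and dominated convergence give bounded nondecreasing $h_1,h_2$ with zero means, zero covariance and positive second moments. The sets $\{h_i>0\}$ are upper half-lines of positive mass, so their intersection has positive mass. The same holds for the lower half-lines $\{h_i<0\}$. The integrand above is then positive with positive probability, a contradiction.
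\end{proof}

\emph{Step 1: conditioning.} Put $I_v=\sum_{e\ni v}P_{ee}$, so that $\sum_vI_v=2k$. Let $A=\{v:I_v>k^{2/3}\}$. Then $|A|\le2k^{1/3}$. Condition on the scores in $A$; all bounds below are uniform in their values. Let $E'$ be the set of edges with an endpoint outside $A$. Define $y'_e=y_e$ on $E'$, and $y'_{ab}=g(\theta_a)-g(\theta_b)$ on edges inside $A$. At most $2k^{2/3}$ coordinates change, each by at most $3$, so
\begin{equation}\label{eq:hub}
 \norm{Py}\le\norm{Py'}+5k^{1/3}.
\end{equation}

\emph{Step 2: the mean.} The mean $\bar y=\E y'$ is the gradient of the function equal to $g(\theta_a)$ on $A$ and to zero elsewhere. Hence $P\bar y=0$ and $\E\norm{Py'}^2=\sum_{e,f}P_{ef}\Cov(y'_e,y'_f)$.

Distinct edges are independent unless they share a vertex $v\notin A$. Orient the edges at such a vertex away from it. For $e=vu$ we have $\E(y_e\mid\theta_v)=h_e(\theta_v)$, where $h_e=\psi(\cdot-\theta_u)$ if $u\in A$ and $h_e=g$ otherwise. Since $G$ is simple, the edges at $v$ are independent given $\theta_v$. By Lemma~\ref{lem:local},
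\begin{equation}\label{eq:mean}
 \E\norm{Py'}^2=\sum_{e\in E'}P_{ee}(1-\bar y_e^2)
 -\sum_{v\notin A}\ \sum_{\substack{e,f\ni v\\ e\ne f}}|P_{ef}|\Cov(h_e,h_f),
\end{equation}
where the inner sum is over ordered pairs.

An edge of $E'$ with $\bar y_e\ne0$ has exactly one endpoint outside $A$. Using Lemma~\ref{lem:local} again,
\[
 \sum_{e\in E'}P_{ee}\bar y_e^2
 =\sum_{v\notin A}\ \sum_{\substack{e,f\ni v\\ e\ne f}}|P_{ef}|\,\frac{(\E h_e)^2+(\E h_f)^2}2 .
\]
Lemma~\ref{lem:gamma} now gives
\[
 \E\norm{Py'}^2\le\sum_{e\in E'}P_{ee}-\gamma\sum_{v\notin A}I_v
 \le(1-\gamma)\sum_{e\in E'}P_{ee}\le(1-\gamma)k .
\]
The derivation of \eqref{eq:mean} holds for any set $A$. Taking $A=\emptyset$ yields $\E\norm{Py}^2=(1-2\zeta)k$, which is the first assertion of the theorem.

\emph{Step 3: the variance.} Realize each $y_e$ as a function of the two endpoint scores and an independent uniform variable $\omega_e$. Put $\chi_{uv}=y'_{uv}-g(\theta_u)+g(\theta_v)$. Then $P\chi=Py'$, $|\chi_e|\le3$, and $\chi_e=0$ outside $E'$. If $u\notin A$ is an endpoint of $e$, then $\chi_e$ averages to zero over $(\theta_u,\omega_e)$. Write
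\[
 \norm{Py'}^2=X_1+X_2,\qquad
 X_1=\sum_{e\cap f\ne\emptyset}P_{ef}\chi_e\chi_f,\qquad
 X_2=\sum_{e\cap f=\emptyset}P_{ef}\chi_e\chi_f .
\]

For $X_1$, attach each $\omega_e$, $e\in E'$, to one endpoint of $e$ outside $A$. This gives independent groups of variables indexed by $v\notin A$, and the group of $v$ affects $\chi_e$ only for $e\ni v$. Lemma~\ref{lem:local} gives $\sum_{f:\,f\cap e\ne\emptyset}|P_{ef}|=3P_{ee}$. Changing the group of $v$ therefore changes $X_1$ by at most $108I_v$. By the inequality of \citet{ES},
\[
 \operatorname{Var}X_1\le\frac{108^2}2\sum_{v\notin A}I_v^2=O(k^{5/3}).
\]

For $X_2$, classify the ordered pairs of disjoint edges of $E'$ by their set of endpoints outside $A$. Terms from different classes are orthogonal. Indeed, some vertex outside $A$ then belongs to exactly one of the four edges involved, and we may average over its score and that edge's uniform variable. A class contains at most $6(1+|A|)^2$ pairs, since at most two endpoints lie in $A$. By the Cauchy--Schwarz inequality and $\sum_{e,f}P_{ef}^2=k$,
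\[
 \E X_2^2\le81\cdot6(1+|A|)^2k=O(k^{5/3}).
\]

\emph{Step 4: the $p$-value.} By Chebyshev's inequality, $\norm{Py'}^2\le(1-\gamma/2)k$ outside an event of probability $O(\gamma^{-2}k^{-1/3})$. For large $k$, \eqref{eq:hub} then gives $\norm{Py}^2\le(1-\gamma/4)k$.

The Hanson--Wright inequality \citep{RV} states that, for fair signs and a universal $c_0>0$,
\[
 \Prob\{|s^\top Ps-\tr P|\ge t\}\le2\exp\bigl\{-c_0\min\bigl(t^2/\norm P_F^2,\ t/\norm P_{\rm op}\bigr)\bigr\}.
\]
Here $\tr P=\norm P_F^2=k$ and $\norm P_{\rm op}=1$. Hence
\[
 p(y)=\Prob\{\norm{Ps}^2\le\norm{Py}^2\}\le2\exp(-c_0\gamma^2k/16).
\]
This proves the theorem for large $k$. Increasing $C$ covers the remaining values. \qed

\section{Thresholds and robustness}\label{S4}

\subsection{Proof of Theorem~\ref{thm:edges}}

For fixed $x$ and $d=\sqrt{n/2}+x+O(1/n)$,
\begin{equation}\label{eq:window}
 q_n(d)=2d^2+2d-\frac{4d^3}{3n}+O(1)=n+\Bigl(2x+\frac23\Bigr)\sqrt{2n}+O(1).
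\end{equation}
Put $z=2x+2/3$.

Suppose that $z>z_\alpha$, so that $z>0$. Take any sequence of perfect rankings with $m\ge n^{3/2}/\sqrt2+xn$. Theorem~\ref{thm:energy} and the monotonicity of $q_n$ give $Q(y)\ge n+z\sqrt{2n}-O(1)$. Along a subsequence on which $\sigma$ is bounded, Chebyshev's inequality gives $p(y)\to0$. Along one on which $\sigma\to\infty$, the central limit theorem and $\sigma^2\le2n$ give $\limsup p(y)\le1-\Phi(z)<\alpha$. Hence $M_\alpha(n)\le\lceil n^{3/2}/\sqrt2+xn\rceil$ for large $n$.

Suppose that $z<z_\alpha$. Take the graph of Lemma~\ref{lem:ring} with $m=\lfloor n^{3/2}/\sqrt2+xn\rfloor$. It has $Q(y)=n+z\sqrt{2n}+O(1)$ and $\max_eR_e\to0$. Thus $\sigma^2\sim2n$ and $p(y)\to1-\Phi(z)>\alpha$. Hence $M_\alpha(n)>m$ for large $n$.

Letting $x$ approach $z_\alpha/2-1/3$ from each side completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

Theorem~\ref{thm:energy} gives $Q(y)\ge(n-1)\lambda_2/3$, so (i) follows from \eqref{eq:tail}.

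\emph{Construction for (ii).} Let $r$ be a large integer and put
\[
 b=r^4,\qquad N=\lceil\lambda b\rceil\le3b,\qquad n=Nb,\qquad w=2r^3 .
\]
Split $1,\dots,n$ into $N$ consecutive groups of size $b$. Choose a set $M$ of vertex pairs, one pair for each two groups, so that no vertex is used more than three times. This is possible because each group must supply $N-1\le3b$ endpoints. Let $G$ be the union of $C_n^w$ and $M$, and let $i$ beat $j$ whenever $i<j$.

\emph{Connectivity.} Split each group into $r$ consecutive cells of size $r^3$. The ring joins all pairs in the same cell or in consecutive cells. Within one group, these edges form a graph whose Laplacian acts on cell-constant functions as $r^3$ times the Laplacian of an $r$-vertex path. Its other eigenvalues are at least $2r^3$. Its spectral gap is therefore $4r^3\sin^2(\pi/2r)\ge4r$.

For $\phi\perp\one$, write $\phi=\bar\phi+\phi'$, where $\bar\phi$ is obtained by averaging over groups. Let $B_M$ be the incidence matrix of $M$. The edges within groups are disjoint from $M$, so
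\begin{equation}\label{eq:within}
 \norm{B\phi}^2\ge4r\norm{\phi'}^2+\norm{B_M\phi}^2 .
\end{equation}
We have $\norm{B_M\bar\phi}^2=(N/b)\norm{\bar\phi}^2\ge\lambda\norm{\bar\phi}^2$ and $\norm{B_M\phi'}^2\le6\norm{\phi'}^2$. The inequality $\norm{u+v}^2\ge(1-\eta)\norm u^2-\eta^{-1}\norm v^2$ with $\eta=2/r$ gives
\[
 \norm{B\phi}^2\ge(1-2/r)\lambda\norm{\bar\phi}^2+r\norm{\phi'}^2 .
\]
Hence $\lambda_2\ge(1-2/r)\lambda$.

\emph{Energy.} We use \eqref{eq:identity}. The ring contributes $q_n(w)=O(r^6)=o(n)$ to the sum. For the pair of $M$ between groups $a$ and $a'$, we have $\ell_e/n=|a-a'|/N+O(1/N)$. By \eqref{eq:allpairs}, the pairs of $M$ contribute at most $(N^2-1)/3+O(N)=\lambda n/3+o(n)$.

It remains to bound $\norm{\Pi\rho}$. Let $u=B^\top\rho$. The ring part of $\rho$ is divergence-free, so $|u_i|\le3$ for all $i$. By \eqref{eq:rho}, the pair of $M$ from a given group to the group $t$ steps ahead carries flow within $2/N$ of $1-2t/N$. The latter numbers sum to zero over $1\le t<N$. Since $w<b$, at most two of these pairs belong to the ring. So the sum of $u$ over any group is at most $4$ in absolute value, and its group average satisfies $\norm{\bar u}^2\le16N/b\le48$. For $\phi\perp\one$, it follows that
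\[
 \ip{\rho}{B\phi}=\ip{\bar u}{\bar\phi}+\ip u{\phi'}
 \le7\norm\phi+3\sqrt n\,\norm{\phi'}
 \le\Bigl(\frac7{\sqrt{\lambda_2}}+\frac{3\sqrt n}{2\sqrt r}\Bigr)\norm{B\phi},
\]
where the last step uses \eqref{eq:within}. Thus $\norm{\Pi\rho}^2=o(n)$ and $Q(y)\le\lambda n/3+o(n)$.

Together with Theorem~\ref{thm:energy} and the lower bound on $\lambda_2$, this forces $\lambda_2\to\lambda$ and $Q(y)/n\to\lambda/3<1$. Chebyshev's inequality and \eqref{eq:null} give $p(y)\to1$. \qed

\subsection{Proof of Corollary~\ref{cor:noise}}

Put $\Delta=Q(y)-(n-1)=y^\top Ky$ and $\kappa=1-2\varepsilon$. Write $\tilde y=\kappa y+\eta$, where $\eta$ has independent centered coordinates of variance at most one. Then
\[
 Q(\tilde y)-(n-1)=\kappa^2\Delta+2\kappa\,y^\top K\eta+\eta^\top K\eta .
\]
The last two terms are centered and uncorrelated; compare Theorem~3.4 of \citet{LL}. Since $\norm{Ky}^2\le2Q(y)+2\sum_eR_e^2\le2Q(y)+2n$, their total variance is at most
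\[
 4\norm{Ky}^2+2\norm K_F^2\le18n+8|\Delta| .
\]
If $|\Delta|/\sqrt n\to\infty$, it follows that $\{Q(\tilde y)-(n-1)\}/\Delta\to\kappa^2$ in probability. By \eqref{eq:null} and Chebyshev's inequality, $p(\tilde y)$ then tends in probability to zero if $\Delta>0$ and to one if $\Delta<0$.

In case (i), Theorem~\ref{thm:energy} and \eqref{eq:window} give $\Delta/\sqrt n\to\infty$. In case (ii), use the graph of Lemma~\ref{lem:ring}. If $w\le n^{1/3}$, then $Q(y)\le n/2+O(n^{2/3})$. Otherwise $Q(y)\le q_n(m/n)+n^{1/3}+2$, and \eqref{eq:window} applies by monotonicity of $q_n$. In both cases $\Delta/\sqrt n\to-\infty$. The same limit holds for the examples of Theorem~\ref{thm:gap}(ii). \qed

\subsection{Proof of Proposition~\ref{prop:prune}}

Put $a=(\delta/2)\log_2n$ and $f(h)=(1+\delta/2)h\log_2h+ah$, so that $m\ge f(n)$. Let $G'$ be a smallest nonempty induced subgraph with at least $f(h)$ edges, where $h$ is its number of vertices. Since $G'$ is simple, $h>2a$. By minimality, a proper nonempty subset $S$ of its vertices sends more than
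\[
 f(h)-f(|S|)-f(h-|S|)=(1+\delta/2)\,h\,H_2(|S|/h)
\]
edges to the rest of $G'$, where $H_2$ is the binary entropy in bits. In particular, $G'$ is connected.

Given a perfect ranking, let $S$ consist of the top $\lfloor h/2\rfloor$ vertices of $G'$. Working in $G'$, we have $\ip y{B\one_S}=\norm{B\one_S}^2=|\partial S|$. Hence $Q(y)\ge|\partial S|\ge(1+\delta/4)h$ for large $n$. Inequality \eqref{eq:tail} and $h>\delta\log_2n$ now give $p(y)\le n^{-c}$. \qed

\end{document}
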